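# The Expected Graph Determines Homophilic Bottlenecking in Message Passing Neural Networks Uniformly in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The class signal that an $\ell$-layer message passing neural network (MPNN) can transmit is limited by the homophily of the graph up to order $2\ell$. Rubin, Loomba and Jones estimated this quantity in sparse random graphs by bounding oversquashing along geodesics, at fixed depth and as the number of nodes $n$ grows. We replace their bound by a two-sided, finite-size estimate that accounts for all walks and is uniform in depth. In any ensemble with independent edges and minimum expected degree $\delta$, the expected $r$-th power of the normalised adjacency matrix is within $O(1/\delta)$ of the same power for the expected graph, up to an explicit finite-size term. The estimate is in operator norm, its constant is universal, and it needs neither growing degrees nor a spectral gap. In sparse ensembles the error remains $O(1/\delta)$ for $r$ up to order $n/\log n$, and in a fixed stochastic block model it does so for every $r$. The rate $1/\delta$ is optimal, and the range of depths is optimal up to the logarithm. As a consequence, we determine the largest signal sensitivity of deep isotropic MPNNs to the same accuracy, including at depths where geodesics carry a vanishing share of the signal.

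## 1 Introduction

**Message passing and homophily.** Let $G$ be a simple undirected graph on $n$ nodes, with adjacency matrix $A$, degree matrix $D$ and node classes $c_i\in\{1,\dots,k\}$. Starting from features $H_i^{(0)}=X_i$, an MPNN [1, 2] computes

$$H_i^{(\ell)}=\phi_\ell\Big(H_i^{(\ell-1)},\ \sum_j \hat A_{ij}\,\psi_\ell\big(H_i^{(\ell-1)},H_j^{(\ell-1)}\big)\Big),\qquad \hat A:=D^{-1/2}AD^{-1/2}. \tag{1}$$

Isolated nodes have zero rows and columns in $\hat A$. Rubin, Loomba and Jones [3] measure the expressive power of such a network by its *signal sensitivity*, which is its response to a change in the class means of the features. They bound the mean signal sensitivity of an isotropic $\ell$-layer MPNN by a binomial combination of the $r$-order homophilies

$$h^r(\hat A):=\frac1n\sum_{i,j:\,c_i=c_j}[\hat A^r]_{ij},\qquad 0\le r\le 2\ell. \tag{2}$$

Small entries of $\hat A^r$ indicate bottlenecks [4, 5], and they call those between nodes of one class *homophilic bottlenecks*.

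**Bottlenecks in graph ensembles.** When $G$ is random, the theory requires an estimate of $\mathbb E[\hat A^r]$. With $\lambda_{ij}$ the graph distance, Ref. [3] writes

$$\mathbb E[\hat A^r]_{ij}=\underbrace{\mathbb E\big[[\hat A^r]_{ij}\,\big|\,\lambda_{ij}\le r\big]}_{\text{oversquashing}}\ \underbrace{\mathbb P(\lambda_{ij}\le r)}_{\text{underreaching}}. \tag{3}$$

The second factor comes from the geodesic length distribution [6]. For the first, Theorem 3 of Ref. [3] gives an asymptotic upper bound at the boundary $\lambda_{ij}=r$ of the receptive field, for fixed $r$ and large expected degrees. Its Corollary 3.1 then bounds $h^1$ and $h^2$ in stochastic block models (SBMs), which covers one layer.

**Prior work.** The closest work is the sequel [7] by the same authors. It uses the geodesic decomposition to approximate homophily of any fixed order through the normalised expected adjacency matrix. The approximating formula in this paper is therefore theirs. The question is how its error depends on depth.

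Oliveira [8] proved that $\hat A$ itself concentrates, with error $O(\sqrt{\log n/\delta})$, once the minimum expected degree $\delta$ exceeds a multiple of $\log n$. Such concentration fails at bounded degree [9]. Deep graph convolution has been analysed on two-block models with growing degrees [10, 11]. Comparisons with graphon limits treat a fixed time horizon [12] or have constants that depend on the network [13]. At bounded degree, Baranwal [14] studies the value of depth for a different, distance-weighted classifier on the tree limit of the two-block model. We know of no earlier estimate of $\mathbb E[\hat A^r]$ for general bounded-degree ensembles that is uniform in $r$.

**Our contributions.** We estimate the whole of Eq. (3), in operator norm, with an error that does not accumulate over layers (Theorem 1). This yields homophily and signal sensitivity at large depth (Corollaries 1.1 and 1.2). The rate is optimal and the range of depths is nearly so (Theorem 2); see Sec. 2. We also turn the boundary bound of Ref. [3] into a two-sided formula at all degrees (Theorem 3), which shows that the boundary alone cannot give these results; see Sec. 3. Definitions, statements and proofs are in Appendices A, B and C.

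## 2 The expected graph determines signal sensitivity uniformly in depth

**A depth-uniform estimate.** Let the edges of $G$ be independent, with $P=\mathbb E[A]$ and expected degrees $d_i$. Put

$$\bar A_{ij}=\frac{P_{ij}}{\sqrt{d_id_j}},\qquad \delta=\min_i d_i,\qquad \kappa=\max_{i,j}\frac{P_{ij}}{d_id_j},$$

and let $\tau$ be the relaxation time of $\bar A$ (Definition 1). Theorem 1 states that, for a universal constant $C$ and every $r\ge1$,

$$\big\|\mathbb E[\hat A^r]-\bar A^r\big\|\le C\Big(\frac1\delta+\kappa\,t\log(et)\Big),\qquad t=\min(r,\tau). \tag{4}$$

In the sparse setting of Ref. [3], $P_{ij}\le\omega/n$ for a constant $\omega$, so $\kappa\le\omega/(n\delta^2)$. The error is then at most $2C/\delta$ for all

$$r\le\frac{\delta}{\omega}\cdot\frac{n}{\log(en)},$$

however severe the bottlenecks of the expected graph are. At these depths the receptive field is far from being a tree. Theorem 2 gives sparse ensembles in which the approximation fails at $r$ of order $n$.

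**Block models.** In a fixed SBM, $\tau$ is bounded and no restriction on $r$ remains. For two equal classes with mean degree $d$ and edge homophily $h$, Corollary 1.2 gives

$$\limsup_{n\to\infty}\ \sup_{r\ge1}\Big|\mathbb E\,h^r(\hat A)-\frac{1+(2h-1)^r}{2}\Big|\le\frac Cd .$$

Eq. (9) of Ref. [3] gives upper bounds in this model for $r=1,2$.

**Why errors do not accumulate.** The discrepancy between one step on $G$ and one step on the expected graph is, up to a small remainder, the divergence of a low-energy flow on $G$. It therefore barely excites the slowly decaying modes (Lemma 1). We build the flow from walks of logarithmic length that extend an edge in both directions.

Several tools are borrowed. Building flows from reweighted open paths and bounding them by second moments follows Benjamini, Pemantle and Peres [15]. The resolvent norm and martingale corrections are those of Kipnis–Varadhan theory [16]. Counting pairs of walks by their shared segments is familiar from community detection [17].

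## 3 Geodesics carry a vanishing share of the signal in deep networks

**The boundary term.** Theorem 3 evaluates boundary oversquashing with an explicit relative error and no assumption of large degrees. It is a finite-size sharpening of the calculation in Ref. [3], whose proof already contains the relevant Poisson averages.

**The interior dominates.** Suppose that all expected degrees equal $d$, and let $p=\max P_{ij}$. By Theorem 3, pairs with $\lambda_{ij}=r$ contribute at most

$$e^{r(r+1)p}\Big(1-\frac{1-e^{-d}}{d}\Big)^{r-1} \tag{5}$$

to $\mathbb E\,h^r(\hat A)$. For $d\ge1$ and $r\le p^{-1/2}$, this is exponentially small in $r/d$. In contrast, $h^r(\bar A)\ge1/k$ for even $r$, because the constant vector is fixed by $\bar A$. So whenever the error in Eq. (4) is below $1/(2k)$, almost all the even-order homophily at $d\ll r\le p^{-1/2}$ comes from the interior of the receptive field.

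## 4 Conclusion

The expected graph predicts homophilic bottlenecking with error $O(1/\delta)$, uniformly over a nearly optimal range of depths. We have not optimised the universal constant, so the bound is informative only when $\delta$ exceeds an absolute constant. The results concern the symmetric normalisation, and they describe sensitivity rather than the accuracy of a trained classifier. We leave open whether the logarithm in Eq. (4) can be removed, and whether the entrywise estimate for SBMs extends to all sparse ensembles.

## A Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Sums over $i,j$ are over ordered pairs. The vector $\mathbf 1_c$ is the indicator of class $c$. The letter $C$ denotes a universal constant that may change between lines.

**Definition 1** (Graph ensemble). Let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal and row sums $d_i>0$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. Classes are deterministic, or are conditioned on. Set

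$$\langle D\rangle=\operatorname{diag}(d_i),\qquad \bar A=\langle D\rangle^{-1/2}P\langle D\rangle^{-1/2},\qquad Q=\langle D\rangle^{-1}P,$$

and let $\delta,\kappa$ be as in Sec. 2. Let $\tau$ be the largest value of $(1-|\theta|)^{-1}$ over eigenvalues $\theta\neq\pm1$ of $\bar A$, with $\tau=1$ if there are none. For real $t\ge1$ put

$$\eta(t)=\frac1\delta+\kappa\,t_*\log(et_*),\qquad t_*=\min(t,\tau).$$

The function $\eta$ is nondecreasing, and $\eta(2t)\le4\eta(t)$.

**Definition 2** (Signal sensitivity; Rubin et al. [3]). The signal sensitivity of layer $\ell$ at node $i$ is

$$\mathcal S_\mu^{(\ell)}(i)=\sup_X\sum_{c=1}^k\Big\|\sum_{j:\,c_j=c}\frac{\partial H_i^{(\ell)}}{\partial X_j}\Big\|_F^2 .$$

An MPNN is *isotropic with constants $\alpha_1,\alpha_2,\beta_2$* if every layer satisfies $\nabla_1\psi=0$, $\|\nabla_1\phi\|_F\le\alpha_1$, $\|\nabla_2\phi\|_F\le\alpha_2$ and $\|\nabla_2\psi\|_F\le\beta_2$. Here $\nabla_1,\nabla_2$ are the Jacobians in the two arguments. For a symmetric matrix $Y$ put

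$$S_\ell(i;Y)=\sum_c\big[(\alpha_1I+\alpha_2\beta_2Y)^\ell\,\mathbf 1_c\big]_i^2 .$$

**Definition 3** (One-step discrepancy). Put $T=D^{1/2}\langle D\rangle^{-1/2}$ and $\Xi=\hat AT-T\bar A$. For a sign $s\in\{1,-1\}$ and $t\ge1$, define the positive definite matrices

$$W_t=(1+1/t)I-s\hat A,\qquad \bar W_t=(1+1/t)I-s\bar A .$$

**Definition 4** (Reweighted walks). Suppose all $P_{ij}<1$. For unordered pairs $e$, take independent Poisson variables $N_e$ with means $\nu_e=-\log(1-P_e)\ge P_e$, and realise $G$ by $A_e=\mathbb 1\{N_e\ge1\}$.

Fix an integer $K\ge2$ and let $L=2K+1$. A *walk* is a sequence $\gamma=(x_0,\dots,x_L)$ with all $P_{x_{a-1}x_a}>0$; repetitions are allowed. Its step $a$ is $(x_{a-1},x_a)$, and step $K+1$ is *central*. Its mass is

$$\rho(\gamma)=\prod_{a=1}^{L}P_{x_{a-1}x_a}\Big/\prod_{a=1}^{L-1}d_{x_a}.$$

The mass is invariant under reversal, and the total mass of walks whose step $a$ is $(x,y)$ equals $P_{xy}$. Write $\langle\cdot\rangle_{ij}$ for the $\rho$-average over walks with central step $(i,j)$. Under this average, the arms $(x_K,\dots,x_0)$ and $(x_{K+1},\dots,x_L)$ are independent Markov chains with transition matrix $Q$, started at $i$ and $j$.

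For a set $\mathcal I$ of step indices, let $m_e$ count the steps in $\mathcal I$ that traverse $e$, and define

$$Z_{\mathcal I}(\gamma)=\prod_{e:\,m_e>0}\frac{N_e(N_e-1)\cdots(N_e-m_e+1)}{\nu_e^{m_e}} .$$

We write $Z$ when $\mathcal I$ consists of all non-central steps, and $Z^-$ when step $L$ is also omitted.

## B Theorems

**Lemma 1** (The discrepancy barely excites slow modes). *There is a universal $c_0\in(0,1)$ with the following property. Suppose that all $P_{ij}<1$, $\delta\ge2$, $t\ge1$ and $\kappa\min(t,\tau)\le c_0$. Then, for both signs $s$ and every deterministic $y\in\mathbb C^n$,*

$$\mathbb E\big\|W_t^{-1/2}\,\Xi y\big\|^2\le C\,\eta(t)\,t\,\|\bar W_ty\|^2 .$$

**Theorem 1** (Depth-uniform approximation by the expected graph). *For every ensemble in Definition 1, every integer $r\ge1$ and every deterministic $y\in\mathbb R^n$,*

$$\big\|\mathbb E[\hat A^r]-\bar A^r\big\|\le C\eta(r),\qquad \mathbb E\big\|\hat A^ry-\bar A^ry\big\|^2\le C\eta(r)\|y\|^2 .$$

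**Interpretation for Theorem 1.** The first bound controls oversquashing and underreaching together, over the whole receptive field. The second shows that the prediction also describes a typical sample of the graph. There is no assumption on the maximum degree, on connectivity or on the giant component.

**Corollary 1.1** (Homophily and signal sensitivity at large depth). *Let $r,\ell\ge1$ and $\Lambda=\alpha_1+\alpha_2\beta_2$. Among isotropic MPNNs with constants $\alpha_1,\alpha_2,\beta_2$, the maximum of $\mathcal S^{(\ell)}_\mu(i)$ is $S_\ell(i;\hat A)$, and one network attains it at all nodes. For any number and assignment of classes,*

$$\big|\mathbb E\,h^r(\hat A)-h^r(\bar A)\big|\le C\eta(r),$$

$$\Big|\frac1n\sum_i\mathbb E\,S_\ell(i;\hat A)-\sum_{a=0}^{2\ell}\binom{2\ell}{a}\alpha_1^{2\ell-a}(\alpha_2\beta_2)^a\,h^a(\bar A)\Big|\le C\Lambda^{2\ell}\eta(\ell),$$

$$\frac1n\sum_i\mathbb E\Big(\sqrt{S_\ell(i;\hat A)}-\sqrt{S_\ell(i;\bar A)}\Big)^2\le C\Lambda^{2\ell}\eta(\ell).$$

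**Interpretation for Corollary 1.1.** The factor $\Lambda^{2\ell}$ is the scale of the sensitivity itself. With equal expected degrees, the binomial sum is at least $\Lambda^{2\ell}/k$, so the relative error is at most $Ck\,\eta(\ell)$. The last bound shows that the expected graph also predicts, in mean square, which nodes are bottlenecked.

**Corollary 1.2** (All orders in sparse SBMs). *Fix a positive probability vector $\pi$ and a symmetric nonnegative $k\times k$ matrix $B$ with $\delta_B:=\min_c(B\pi)_c>0$. Let $P_{ij}=B_{c_ic_j}/n$ for $i\ne j$, with class proportions tending to $\pi$. Put*

$$\Pi=\operatorname{diag}(\pi),\qquad D_B=\operatorname{diag}(B\pi),\qquad \hat B=D_B^{-1/2}\Pi^{1/2}B\,\Pi^{1/2}D_B^{-1/2}.$$

*Then*

$$\limsup_{n\to\infty}\ \sup_{r\ge1}\big|\mathbb E\,h^r(\hat A)-\operatorname{Tr}(\Pi\hat B^r)\big|\le \frac C{\delta_B},$$

$$\limsup_{n\to\infty}\ \sup_{r\ge1}\ \max_{i\ne j}\Big|n\sqrt{\pi_{c_i}\pi_{c_j}}\ \mathbb E[\hat A^r]_{ij}-[\hat B^r]_{c_ic_j}\Big|\le \frac C{\delta_B}.$$

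**Theorem 2** (Sharpness of the rate and of the range of depths).

*(i) If $P_{ij}=d/(n-1)$ for $i\ne j$, where $1\le d\le n-1$, then*

$$\big\|\mathbb E[\hat A^2]-\bar A^2\big\|\ge\frac1{4d}-\frac1{n-1}.$$

*(ii) For even $n$ and $8\le d\le n/2-1$, there is a two-class ensemble with $\delta\ge d$ and $1/(nd)\le\kappa\le4/(nd)$ such that, for every even $r\ge8/\kappa$,*

$$\mathbb E\,h^r(\hat A)-h^r(\bar A)\ge\frac1{10}.$$

**Interpretation for Theorem 2.** At large $\delta$, Theorem 1 gives a small error whenever $r\log(er)\ll1/\kappa$. By part (ii), this range cannot reach a large multiple of $1/\kappa$, however large the degrees are.

**Theorem 3** (Two-sided boundary oversquashing at all degrees). *Let $p=\max P_{ij}$ and $\Delta=\max(1,\max_id_i)$. For $N\sim\mathrm{Poisson}(d)$ put*

$$\chi_1(d)=\mathbb E(1+N)^{-1/2},\qquad \chi_2(d)=\mathbb E(2+N)^{-1}=\frac1d-\frac{1-e^{-d}}{d^2}.$$

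*Fix $i\ne j$ and $r\ge1$, and let $\gamma$ range over self-avoiding paths of length $r$ from $i$ to $j$. Let $P_\gamma$ be the product of the edge probabilities of $\gamma$, and let $\chi_\gamma=\chi_1(d_i)\chi_1(d_j)\prod_x\chi_2(d_x)$, the product being over its interior nodes. Then*

$$\mathbb E\big[[\hat A^r]_{ij}\,\mathbb 1\{\lambda_{ij}=r\}\big]\le e^{r(r+1)p}\sum_\gamma P_\gamma\chi_\gamma .$$

*If $\varepsilon:=r^3p\Delta^r\le1/2$ and $\sum_\gamma P_\gamma>0$, then, with a universal implied constant,*

$$\mathbb E\big[[\hat A^r]_{ij}\,\big|\,\lambda_{ij}=r\big]=(1+O(\varepsilon))\,\frac{\sum_\gamma P_\gamma\chi_\gamma}{\sum_\gamma P_\gamma}.$$

**Interpretation for Theorem 3.** Jensen's inequality gives $\chi_1(d)^2\le(1-e^{-d})/d<1/d$. Replacing $\chi_1(d)$ by $d^{-1/2}$, and path sums by matrix products, gives the expression in Theorem 3 of Ref. [3]. When all $d_i=d$, the sum of $P_\gamma$ over all paths of length $r$ from $i$ is at most $d^r$, which gives Eq. (5).

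## C Proofs

### C.1 Main

**Proof of Lemma 1.** By separating real and imaginary parts, we may take $y$ real. Put $u=\langle D\rangle^{-1/2}y$ and $f=u-sQu$, and set

$$\mathcal E=\sum_{i,j}P_{ij}(u_i-su_j)^2=2y^T(I-s\bar A)y,\qquad \mathcal F=\sum_id_if_i^2=\|(I-s\bar A)y\|^2 .$$

Expanding the square gives

$$\mathcal E+t\mathcal F\le t\|\bar W_ty\|^2. \tag{6}$$

The vector $\Xi y$ vanishes at isolated nodes. At other nodes,

$$(\Xi y)_i=D_{ii}^{-1/2}\sum_jA_{ij}\big(u_j-(Qu)_i\big)=-sD_{ii}^{-1/2}\sum_jA_{ij}(u_i-su_j-f_i). \tag{7}$$

*Step 1: reduction to $t\le\tau$.* If $(I-s\bar A)y=0$, then $\mathcal E=\mathcal F=0$, so $\Xi y=0$ almost surely by Eq. (7). We may therefore assume that $y$ is orthogonal to this kernel. Then $\|y\|/\tau\le\|(I-s\bar A)y\|$, and hence $\|\bar W_\tau y\|\le2\|\bar W_ty\|$. For $t>\tau$ we also have $W_t^{-1}\preceq(t/\tau)W_\tau^{-1}$. Thus the case $t=\tau$ implies the case $t>\tau$. From now on $t\le\tau$, so $\kappa t\le c_0$.

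*Step 2: duality.* Let $J=\mathbb E\|W_t^{-1/2}\Xi y\|^2$. Define $v=v(G)=D^{-1/2}W_t^{-1}\Xi y$, with $v_i=0$ at isolated nodes. Then

$$J=\mathbb E\Big[\frac12\sum_{i,j}A_{ij}(v_i-sv_j)^2+\frac1t\sum_{i,j}A_{ij}v_i^2\Big].$$

Let $v^{ij}=v(G+ij)$, where $G+ij$ is $G$ with the edge $ij$ made present. By independence, $\mathbb E[A_{ij}F(G)]=P_{ij}\,\mathbb E F(G+ij)$ for every function $F$. Hence

$$\sum_{i,j}P_{ij}\,\mathbb E(v_i^{ij}-sv_j^{ij})^2\le2J,\qquad \sum_{i,j}P_{ij}\,\mathbb E(v_i^{ij})^2\le tJ. \tag{8}$$

Since $J=\mathbb E[(D^{1/2}v)^T\Xi y]$, Eq. (7) also gives

$$J=-s\sum_{i,j}P_{ij}\,\mathbb E\big[v_i^{ij}(u_i-su_j-f_i)\big]. \tag{9}$$

*Step 3: routing along walks.* Use Definition 4 with $K=2+\lceil2\log_2t\rceil$. For any sequence of nodes put

$$U(z_0,\dots,z_m)=\sum_{a=1}^ms^a\big(u_{z_a}-(Qu)_{z_{a-1}}\big).$$

Along a $Q$-chain this is a martingale with mean zero. For a walk $\gamma$ define

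$$g(\gamma)=u_{x_K}-su_{x_{K+1}}+U(x_K,\dots,x_0)-sU(x_{K+1},\dots,x_L).$$

Then $\langle g\rangle_{ij}=u_i-su_j$, reversing $\gamma$ multiplies $g$ by $-s$, and

$$g(\gamma)-f_{x_K}=U(x_K,\dots,x_0)-U(x_K,\dots,x_L). \tag{10}$$

For pairs with $P_{ij}>0$, define the random variables

$$\begin{aligned}
Y^0_{ij}&=\langle Z^-(g-f_i)\rangle_{ij},& Y^1_{ij}&=\langle(Z-1)g\rangle_{ij},\\
Y^2_{ij}&=\langle(Z-Z^-)g\rangle_{ij},& Y^3_{ij}&=f_i\langle Z^--1\rangle_{ij}.
\end{aligned}$$

They satisfy the identity

$$u_i-su_j-f_i=Y^0_{ij}-Y^1_{ij}+Y^2_{ij}+Y^3_{ij}. \tag{11}$$

The term $Y^0$ contributes nothing to Eq. (9). Indeed, Proposition 1(a), applied to the central step, gives

$$\sum_{i,j}P_{ij}\,\mathbb E[v_i^{ij}Y^0_{ij}]=\mathbb E\sum_\gamma\rho(\gamma)\,v_{x_K}\,Z_{\{1,\dots,2K\}}(\gamma)\,\big(g(\gamma)-f_{x_K}\big).$$

Sum first over $x_L$. This removes the last martingale increment in Eq. (10), leaving the factor $U(x_K,\dots,x_0)-U(x_K,\dots,x_{2K})$. Reversing $(x_0,\dots,x_{2K})$ changes the sign of this factor. It preserves the marginal mass, the node $x_K$ and the weight $Z_{\{1,\dots,2K\}}$. The sum is therefore zero.

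For $Y^1$, reversal gives $Y^1_{ji}=-sY^1_{ij}$, so

$$\sum_{i,j}P_{ij}\,\mathbb E[v_i^{ij}Y^1_{ij}]=\frac12\sum_{i,j}P_{ij}\,\mathbb E\big[(v_i^{ij}-sv_j^{ij})Y^1_{ij}\big].$$

Put $V_a=\sum_{i,j}P_{ij}\,\mathbb E(Y^a_{ij})^2$. Substitute Eq. (11) into Eq. (9), and apply the Cauchy–Schwarz inequality with Eq. (8). This gives $J\le\sqrt{JV_1/2}+\sqrt{tJ}\,(\sqrt{V_2}+\sqrt{V_3})$, and so

$$J\le3(V_1+tV_2+tV_3). \tag{12}$$

*Step 4: second moments.* The choice of $K$ gives

$$L\le C\log(et),\qquad L^{11}\le Ct,\qquad \delta^{1-K}\le\delta^{-1}t^{-2}.$$

In particular $32\kappa L^4\le1$ if $c_0$ is small enough. Proposition 3 and $\kappa t\le1$ now yield

$$V_1\le C\eta(t)\mathcal E,\qquad tV_2\le C\eta(t)\mathcal E,\qquad V_3\le C\eta(t)\mathcal F .$$

Eqs. (6) and (12) finish the proof. □

**Proof of Theorem 1.** Replacing $P$ by $(1-\varepsilon)P$ leaves $\bar A$ and $\tau$ unchanged, and all other quantities in the theorem are continuous in $\varepsilon$. So we may assume that all $P_{ij}<1$.

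We have $\mathbb E\,T^2=I$ and $T\hat AT=\langle D\rangle^{-1/2}A\langle D\rangle^{-1/2}$. It follows that

$$\mathbb E[T\Xi]=0. \tag{13}$$

Also $|1-T_{ii}|\le|1-T_{ii}^2|$ and $\operatorname{Var}D_{ii}\le d_i$, so

$$\mathbb E(I-T)^2\preceq\delta^{-1}I,\qquad \mathbb E[(I-T)T]=-\tfrac12\,\mathbb E(I-T)^2. \tag{14}$$

*Step 1: a degree-weighted estimate.* We claim that, for all $r\ge1$,

$$\big\|\mathbb E[T\hat A^rT]-\bar A^r\big\|\le C\eta(r). \tag{15}$$

The left side is at most $2$, because $\|\hat A\|,\|\bar A\|\le1$. We may therefore assume $\delta\ge2$ and $\kappa\min(r,\tau)\le c_0$.

For $z\notin[-1,1]$, put $R=(zI-\hat A)^{-1}$ and $\bar R=(zI-\bar A)^{-1}$. The definition of $\Xi$ gives $RT=T\bar R+R\,\Xi\bar R$, and transposing gives $TR=\bar RT+\bar R\,\Xi^TR$. Consequently

$$TRT=T^2\bar R+\bar R\,T\Xi\,\bar R+\bar R\,\Xi^TR\,\Xi\,\bar R .$$

By Eq. (13), the term that is linear in $\Xi$ has mean zero, so

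$$\mathbb E[TRT]-\bar R=\bar R\;\mathbb E[\Xi^TR\,\Xi]\;\bar R. \tag{16}$$

Let $\Gamma$ be the rhombus with vertices $\pm(1+1/r)$ and $\pm\mathrm i/2$. Its sides are

$$z=s(1+1/r)(1-a)\pm\mathrm ia/2,\qquad 0\le a\le1,\quad s=\pm1 .$$

On them $|z|^r\le e^{1-ra/2}$, so $\oint_\Gamma|z|^r|dz|\le C/r$.

Fix such a point $z$, and let $\zeta=\max(a,1/r)$. Then $|z-s|\le2\zeta$. The distance from $z$ to $[-1,1]$ is at least $\zeta/8$: use the imaginary part if $a\ge1/(4r)$, and the real part otherwise. Thus, for $x\in[-1,1]$,

$$1-sx+1/r\le|z-x|+3\zeta\le25\,|z-x| .$$

With this sign $s$, the spectral theorem gives $\|W_r^{1/2}RW_r^{1/2}\|\le25$ and $\|\bar W_r\bar R\|\le25$. For a real unit vector $y$, Eq. (16) and Lemma 1 now give

$$\big|y^T(\mathbb E[TRT]-\bar R)y\big|\le25\,\mathbb E\big\|W_r^{-1/2}\Xi\bar Ry\big\|^2\le C\,r\,\eta(r).$$

Multiply by $z^r/(2\pi\mathrm i)$ and integrate over $\Gamma$. Cauchy's formula bounds the quadratic form of the symmetric matrix in Eq. (15) by $C\eta(r)$, which proves the claim.

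*Step 2: removing the weights.* Let $y$ be a real unit vector. Expanding the square and using Eq. (15) at orders $r$ and $2r$, we get

$$\mathbb E\|(\hat A^rT-T\bar A^r)y\|^2=y^T\Big(\mathbb E[T\hat A^{2r}T]-2\bar A^r\,\mathbb E[T\hat A^rT]+\bar A^{2r}\Big)y\le C\eta(r). \tag{17}$$

The second assertion of the theorem follows from Eqs. (14) and (17) and the identity

$$\hat A^r-\bar A^r=\hat A^r(I-T)+(\hat A^rT-T\bar A^r)-(I-T)\bar A^r .$$

For the first assertion, write

$$\begin{aligned}
y^T(\hat A^r-T\hat A^rT)y={}&y^T(I-T)\hat A^r(I-T)y\\
&+2y^T(I-T)(\hat A^rT-T\bar A^r)y+2y^T(I-T)T\bar A^ry .
\end{aligned}$$

By Eqs. (14) and (17), the three expectations have absolute values at most $1/\delta$, $C\sqrt{\eta(r)/\delta}$ and $1/\delta$. Each is at most $C\eta(r)$, and Eq. (15) completes the proof. □

**Proof of Corollary 1.1.** Lemma 1 of Ref. [3], a consequence of the chain rule, states that an isotropic MPNN satisfies

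$$\big\|\partial H_i^{(\ell)}/\partial X_j\big\|_F\le\big[(\alpha_1I+\alpha_2\beta_2\hat A)^\ell\big]_{ij}\qquad(\ell\ge1).$$

The triangle inequality gives $\mathcal S_\mu^{(\ell)}(i)\le S_\ell(i;\hat A)$. The scalar network with $\phi(x,x')=\alpha_1x+\alpha_2x'$ and $\psi(x,x')=\beta_2x'$ attains equality.

For symmetric $Y$ we have $h^r(Y)=n^{-1}\sum_c\mathbf 1_c^TY^r\mathbf 1_c$, and $\sum_c\|\mathbf 1_c\|^2=n$. So Theorem 1 gives the first bound. The second follows by expanding

$$\frac1n\sum_iS_\ell(i;Y)=\frac1n\sum_c\mathbf 1_c^T(\alpha_1I+\alpha_2\beta_2Y)^{2\ell}\mathbf 1_c$$

and using $\eta(2\ell)\le4\eta(\ell)$. By the reverse triangle inequality in $\mathbb R^k$, the left side of the third bound is at most

$$\frac1n\sum_c\mathbb E\Big\|\sum_{a=1}^\ell\binom\ell a\alpha_1^{\ell-a}(\alpha_2\beta_2)^a(\hat A^a-\bar A^a)\mathbf 1_c\Big\|^2 .$$

Minkowski's inequality and Theorem 1 bound this by $C\Lambda^{2\ell}\eta(\ell)$. □

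**Proof of Corollary 1.2.** Let $n_c$ be the class sizes and $y_c=\mathbf 1_c/\sqrt{n_c}$. The span of the $y_c$ is invariant under $\bar A$, and the matrix $\hat B_n$ of $\bar A$ in this basis tends to $\hat B$. On the orthogonal complement, the eigenvalues of $\bar A$ are $O(1/n)$.

For large $n$, both $\hat B_n$ and $\hat B$ are normalised adjacency matrices of weighted graphs on the classes, with the same edges and loops. The multiplicities of $1$ and $-1$ count components and bipartite components, so they agree for the two matrices. Hence the spectral projections at $\pm1$ converge, and all other eigenvalues stay bounded away from $\pm1$. It follows that $\tau$ is bounded and that $\sup_r\|\hat B_n^r-\hat B^r\|\to0$. Since $\kappa=O(1/n)$, we also have $\sup_r\eta(r)\to1/\delta_B$.

Theorem 1 now gives, uniformly in $r$,

$$\big|y_c^T\,\mathbb E[\hat A^r]\,y_{c'}-[\hat B^r]_{cc'}\big|\le C/\delta_B+o(1).$$

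Averaging the diagonal entries with weights $n_c/n$ proves the first claim.

For the second, take $i\ne j$ in classes $c,c'$. By exchangeability, $y_c^T\mathbb E[\hat A^r]y_{c'}$ equals $\sqrt{n_cn_{c'}}\,\mathbb E[\hat A^r]_{ij}$ if $c\ne c'$. If $c=c'$, it equals $(n_c-1)\mathbb E[\hat A^r]_{ij}+\mathbb E[\hat A^r]_{ii}$. Finally $[\bar A^r]_{ii}=[Q^r]_{ii}\le\kappa d_i=o(1)$, so Theorem 1 gives $0\le\mathbb E[\hat A^r]_{ii}\le C/\delta_B+o(1)$. □

**Proof of Theorem 2.** (i) Given $A_{ij}=1$, the remaining degrees of $i$ and $j$ are independent, with means at most $d$. Jensen's inequality gives $\mathbb E[\hat A^2]_{ii}\ge d/(1+d)^2\ge1/(4d)$, whereas $[\bar A^2]_{ii}=1/(n-1)$.

(ii) Take two classes of size $n/2$, with edge probability $d/(n/2-1)$ within classes and $2/n^2$ between them. Every expected degree is $d+1/n$, which gives the bounds on $\delta$ and $\kappa$.

Let $y_\pm=(\mathbf 1_1\pm\mathbf 1_2)/\sqrt n$, so that $h^r(Y)=\frac12(y_+^TY^ry_++y_-^TY^ry_-)$. These are eigenvectors of $\bar A$, with eigenvalues $1$ and $(nd-1)/(nd+1)\le e^{-2/(nd)}$. Since $r\ge2nd$, we get $h^r(\bar A)\le(1+e^{-4})/2<0.51$.

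For even $r$ the matrix $\hat A^r$ is positive semidefinite. If $y$ is a unit vector with $\hat ATy=Ty$, then expanding $(y-Ty)^T\hat A^r(y-Ty)\ge0$ gives

$$y^T\hat A^ry\ge1-\|(I-T)y\|^2 .$$

The condition $\hat ATy=Ty$ always holds for $y_+$. It holds for $y_-$ when no edge joins the classes. That event has probability at least $1/2$, since the expected number of such edges is $1/2$. By Eq. (14), $\mathbb E\,h^r(\hat A)\ge3/4-1/d\ge5/8$. □

**Proof of Theorem 3.** For a node $x$ of $\gamma$, let $O_x$ count its neighbours outside $\gamma$. These variables are independent of each other and of the edges of $\gamma$, and $d_x-rp\le\mathbb EO_x\le d_x$. Put

$$w_\gamma=(1+O_i)^{-1/2}(1+O_j)^{-1/2}\prod_{x\text{ interior}}(2+O_x)^{-1}.$$

A geodesic has no chords. So on $\{\lambda_{ij}=r\}$, the entry $[\hat A^r]_{ij}$ is the sum of $w_\gamma$ over the paths $\gamma$ present in $G$.

Each $\chi\in\{\chi_1,\chi_2\}$ is decreasing. It satisfies $\chi(d+a)\ge e^{-a}\chi(d)$ for $a\ge0$, because an added Poisson variable of mean $a$ vanishes with probability $e^{-a}$.

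Each factor of $w_\gamma$ is convex and decreasing in $O_x$. A sum of independent Bernoulli variables is dominated in convex order by the Poisson variable with the same mean. If $p\le1/2$, the coupling in Definition 4 also dominates $O_x$ stochastically by a Poisson variable of mean $d_x+2p\Delta$. Therefore

$$e^{-2(r+1)p\Delta}\chi_\gamma\le\mathbb Ew_\gamma\le e^{r(r+1)p}\chi_\gamma,$$

where only the lower bound needs $p\le1/2$. The upper bound proves the first assertion.

Now condition on the presence of $\gamma$. Any other path from $i$ to $j$ of length at most $r$ contains a subpath that joins two distinct nodes of $\gamma$ and uses no edge of $\gamma$. The probability that such a subpath exists is at most

$$\binom{r+1}2\sum_{a=1}^rp\Delta^{a-1}\le\varepsilon .$$

Let $E_\gamma$ be the event that $\gamma$ is present and is the only path of length at most $r$ from $i$ to $j$. These events are disjoint, so

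$$(1-\varepsilon)\sum_\gamma P_\gamma\le\mathbb P(\lambda_{ij}=r)\le\sum_\gamma P_\gamma .$$

Given that $\gamma$ is present, both $w_\gamma$ and $\mathbb 1_{E_\gamma}$ are decreasing functions of the other edges. By Harris's inequality [19], decreasing functions of independent variables are nonnegatively correlated. Hence $\mathbb E[w_\gamma\mathbb 1_{E_\gamma}]\ge(1-\varepsilon)P_\gamma\,\mathbb Ew_\gamma$. Sum over $\gamma$, and use $2(r+1)p\Delta\le4\varepsilon$ and $r(r+1)p\le2\varepsilon$. □

### C.2 Supplementary

It remains to prove the estimates used in Lemma 1. A *matching* $M$ between two sets of step indices is a set of signed pairs $(a,a',\pm)$ in which no $a$ and no $a'$ is repeated. For walks $\gamma,\gamma'$, the pair $(a,a',+)$ is *satisfied* if step $a$ of $\gamma$ equals step $a'$ of $\gamma'$. The pair $(a,a',-)$ is satisfied if one step is the reverse of the other.

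Let $w_M(\gamma,\gamma')$ be zero unless all pairs are satisfied. In that case, let it be the product over pairs of $1/\nu_e$, where $e$ is the edge that the pair traverses. The empty matching has weight $1$.

**Proposition 1** (Poisson identities; see, e.g., [18]).

*(a) If $a\notin\mathcal I$ and step $a$ of $\gamma$ traverses $e$, then $\mathbb E[F(G)Z_{\mathcal I\cup\{a\}}(\gamma)]=\mathbb E[F(G+e)Z_{\mathcal I}(\gamma)]$ for every function $F$.*

*(b) We have $\mathbb EZ_{\mathcal I}(\gamma)=1$ and $\mathbb E[Z_{\mathcal I}(\gamma)Z_{\mathcal I'}(\gamma')]=\sum_Mw_M(\gamma,\gamma')$, where $M$ ranges over matchings between $\mathcal I$ and $\mathcal I'$.*

*Proof.* For $N\sim\mathrm{Poisson}(\nu)$ we have $\mathbb E[NF(N)]=\nu\,\mathbb EF(N+1)$, which gives (a). The falling factorials satisfy $\mathbb E(N)_m=\nu^m$ and

$$(N)_m(N)_{m'}=\sum_j\binom mj\binom{m'}jj!\,(N)_{m+m'-j}.$$

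Apply these identities independently to each edge. The coefficient counts the ways to pair $j$ traversals by $\gamma$ with $j$ traversals by $\gamma'$. Each such pair is satisfied for exactly one sign, since there are no loops. This gives (b). □

A *rooted matching* is a matching between the non-central steps, together with the central pair $(K+1,K+1,+)$. The central pair contributes no factor to $w_M$. For a rooted matching write

$$\int_MF:=\sum_{i,j}P_{ij}\,\big\langle w_M(\gamma,\gamma')F(\gamma,\gamma')\big\rangle_{ij},$$

where $\gamma,\gamma'$ are averaged independently given their common central step. This is integration against a nonnegative measure.

Let $m$ be the number of pairs in $M$, including the central one. Split them into maximal *runs*. A run has the form $(a,a',+),(a+1,a'+1,+),\dots$ or $(a,a',-),(a+1,a'-1,-),\dots$. Let $q$ be the number of runs.

**Proposition 2** (Weight of a matching). *To every rooted matching one can assign integers $b,c\ge0$ with the following properties.*

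*(a) We have $b=m-1-c$, $c\ge m-q$ and $b\ge(q-1)/2$. The last inequality is strict unless the matched steps of $\gamma$ form an interval. In particular, $b=0$ exactly when $q=1$.*

*(b) If $F(x,y)\ge0$ is evaluated at one specified step of $\gamma$ or of $\gamma'$, then*

$$\int_MF\le\kappa^b\delta^{-c}\sum_{x,y}P_{xy}F(x,y).$$

*(c) If $\delta\ge2$ and $32\kappa L^4\le1$, then for every integer $b_0\ge1$,*

$$\sum_{M:\,b\ge b_0}\kappa^b\delta^{-c}\le16\,(16\kappa L^4)^{b_0}.$$

*Proof.* (a) Form a bipartite multigraph on the $2(L+1)$ node positions of the two walks. For each matched pair, add two *links* that join corresponding endpoints of the two steps, as the sign prescribes. Every position meets at most two links. So the components are paths, possibly single positions, and even cycles, possibly of length two. Let $c$ be the number of cycles.

Identify the positions within each component, and merge each matched pair of steps into one edge. This gives a connected multigraph $\mathcal H$ with $2L-m$ edges and $2(L+1)-2m+c$ vertices. The number of edges outside a spanning tree is therefore $b:=m-1-c$.

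Cycles of length two correspond exactly to consecutive pairs within a run, so there are $m-q$ of them. Let $c'=c-(m-q)$ count the longer cycles. Each longer cycle contains at least two positions of $\gamma$ at which different runs meet. There are at most $q-1$ such positions, and exactly $q-1$ only if the matched steps of $\gamma$ form an interval. Since $b=q-1-c'$, part (a) follows.

(b) Let $n_o$ count the interior positions of the walks that are identified to the vertex $o$ of $\mathcal H$. Each interior position supplies two edge ends, each end position supplies one, and each link merges two into one. Hence $\deg o=n_o+1$ if $o$ comes from a path, and $\deg o=n_o$ if it comes from a cycle.

Using $1/\nu_e\le1/P_e$ and the definition of $\rho$, we obtain

$$\int_MF\le\sum_{x:\,V(\mathcal H)\to\{1,\dots,n\}}F\prod_{oo'\in E(\mathcal H)}P_{x_ox_{o'}}\prod_od_{x_o}^{-n_o}.$$

If $\mathcal H$ has a loop, the sum is zero. Otherwise choose a spanning tree containing the edge on which $F$ depends, and fix the labels $x,y$ of the ends of that edge. On each of the $b$ edges outside the tree, use $P_{x_ox_{o'}}\le\kappa\,d_{x_o}d_{x_{o'}}$.

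Now sum the remaining labels, working from the leaves towards the fixed edge. At a vertex $o$, each non-tree edge supplies a factor $d_{x_o}$. So does each edge to a child, once the child's label is summed. The total power of $d_{x_o}$ is $\deg o-1-n_o$, which is $0$ for a path and $-1$ for a cycle. In the second case, bound $d_{x_o}^{-1}$ by $\delta^{-1}$ before continuing. The same count applies at both ends of the fixed edge. What remains is $\kappa^b\delta^{-c}P_{xy}F(x,y)$, which proves (b).

(c) Give a run of length $a$ the weight $\delta^{1-a}$. The central run is determined by how far it extends on each side, so its total weight is at most $4$. Any other run is determined by its first signed pair and its length, so its total weight is at most $2L^2\cdot2$. Thus the sum of $\delta^{-(m-q)}$ over matchings with $q$ runs is at most $4(4L^2)^{q-1}$.

By (a), matchings with a given $b$ have $q\le2b+1$ and $c\ge m-q$. They therefore contribute at most $8(16\kappa L^4)^b$. Sum over $b\ge b_0$. □

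**Proposition 3** (Second moments of the routing errors). *Suppose $\delta\ge2$ and $32\kappa L^4\le1$. The quantities defined in the proof of Lemma 1 satisfy*

$$V_1\le C(\delta^{-1}+\kappa L^6)\,\mathcal E,\qquad V_3\le C(\delta^{-1}+\kappa L^4)\,\mathcal F,$$

$$V_2\le C\big(\kappa L+\kappa^2L^{10}+L^{11}\delta^{1-K}\big)\,\mathcal E .$$

*Proof.* The definition of $g$ expresses it as $\sum_{a=1}^Lg_a$, where $g_a$ depends only on step $a$. Each term satisfies $\sum_\gamma\rho(\gamma)g_a^2\le\mathcal E$. For the central step this is an equality. For the other steps it follows because a mean minimises squared error:

$$\sum_{x,y}P_{xy}\big(u_y-(Qu)_x\big)^2\le\sum_{x,y}P_{xy}(u_y-su_x)^2 .$$

Given the central step, the other terms are martingale differences along two independent arms. The $g_a$ are therefore orthogonal, and

$$\sum_\gamma\rho(\gamma)g(\gamma)^2\le L\mathcal E. \tag{18}$$

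Put $\Phi_M=\int_Mg(\gamma)g(\gamma')$. Expanding both factors and using the Cauchy–Schwarz inequality with Proposition 2(b), we get

$$|\Phi_M|\le L^2\kappa^b\delta^{-c}\,\mathcal E. \tag{19}$$

*Bound on $V_1$.* By Proposition 1(b), $V_1$ is the sum of $\Phi_M$ over rooted matchings with $m\ge2$. Those with $b\ge1$ contribute at most $C\kappa L^6\mathcal E$, by Eq. (19) and Proposition 2(c).

If $b=0$, the walks share one interval of $m$ steps around the centre, and $c=m-1$. Given these steps, they continue independently and their remaining increments have mean zero. So each factor $g$ may be replaced by the sum of its $m$ shared terms. This gives $|\Phi_M|\le m^2\delta^{1-m}\mathcal E$. There are at most $m$ such matchings, and $\sum_{m\ge2}m^3\delta^{1-m}\le C/\delta$.

*Bound on $V_3$.* In the same way, $V_3$ is a sum of the nonnegative terms $\int_Mf_{x_K}^2$ over a subset of the rooted matchings with $m\ge2$. Proposition 2 gives

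$$V_3\le\Big(\sum_{m\ge2}m\,\delta^{1-m}+256\,\kappa L^4\Big)\mathcal F .$$

*Bound on $V_2$.* Expand $(Z-Z^-)(\gamma)\,(Z-Z^-)(\gamma')$ and apply Proposition 1(b) to the four products. By inclusion–exclusion, $V_2$ is the sum of $\Phi_M$ over rooted matchings in which step $L$ of each walk is matched. We divide these into three cases.

*Case 1: $b\ge2$.* By Eq. (19) and Proposition 2(c), these matchings contribute at most $C\kappa^2L^{10}\mathcal E$.

*Case 2: $b\le1$ and $m\ge K+1$.* Here $q\le3$ and $c=m-1-b\ge K-1$. Each run can be chosen in at most $2L^3$ ways, so there are at most $CL^9$ such matchings. By Eq. (19), they contribute at most $CL^{11}\delta^{1-K}\mathcal E$.

*Case 3: $b\le1$ and $m\le K$.* In each walk, the matched steps include $K+1$ and $2K+1$ and number at most $K$, so they do not form an interval. Proposition 2(a) forces $q=2$. One run contains the central step. The other occupies a final interval of steps in both walks, and in both it is preceded by an unmatched step. For given $m$ there are at most $2m^2$ such matchings.

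Fix $\gamma$, and average $w_M$ over $\gamma'$ by generating its arms outwards from the centre. Each of the $m-1$ matched non-central steps must go from a prescribed node $x$ to a prescribed node $y$. Together with its weight, it contributes $Q_{xy}/\nu_{xy}\le1/d_x$. The unmatched step before the final run must arrive at the prescribed first node $x$ of that run. Whatever its starting point, this has probability at most $\kappa d_x$. The factor $d_x$ cancels against the next step, so the average of $w_M$ is at most $\kappa\delta^{2-m}$, uniformly in $\gamma$.

The same bound holds with the walks exchanged. Using $|g(\gamma)g(\gamma')|\le\frac12\big(g(\gamma)^2+g(\gamma')^2\big)$ and Eq. (18), we obtain $|\Phi_M|\le\kappa\delta^{2-m}L\mathcal E$. Since $\sum_{m\ge2}2m^2\delta^{2-m}\le C$, this case contributes at most $C\kappa L\mathcal E$.

Adding the three cases proves the bound on $V_2$. □
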